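# How Fine a Segmentation Does the Convex Relaxation of Hyperplane Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of subspace clustering due to Silvestri, Reinelt and Schnörr starts from a segmentation of the parameter space into polytopes with $m$ vertices in total. Coarse segmentations perform poorly, and refinement has been proposed as the remedy. We determine how much refinement is needed to cluster by $k$ hyperplanes in $\mathbb R^d$. For all $k,d\ge2$, the least $m$ for which the relaxation has a nonzero value on even one data set is $k^{\Theta(d)}$. For fixed $d$ it is of order $k^{d-1}$. The lower bounds persist under exact complete positivity constraints. Higher moments help only slowly: for $k\ge3$, moments of degree $t$ require $t^3\log m\ge cd$, and for fixed $k$ this is sharp up to logarithmic factors. On the cross polytope, the first nonzero bound appears at degree $d^{1/3+o(1)}$.

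## 1 Introduction

Given data vectors $a_i\in\mathbb R^d$, $i\in[n]$, hyperplane clustering asks for normal vectors that solve

$$\min_{x_1,\dots,x_k\in\mathcal P}\ \sum_{i\in[n]}\min_{j\in[k]}\langle a_i,x_j\rangle^2, \tag{1}$$

where the set $\mathcal P$ keeps the normals away from the origin. This is the case $A_i=a_i^\top$, $b_i=0$ of affine subspace clustering, whose residuals are $\|A_ix_j-b_i\|^2$.

Silvestri, Reinelt and Schnörr [14] take for $\mathcal P$ a union of polytopes with $m$ vertices and relax the problem to a semidefinite program in the second moments of the barycentric coordinates. For hyperplanes they start from the cross polytope, and their planar experiments lead them to recommend finer segmentations. They later added higher moments [15]. Their analysis of breakdown is the decoupling condition [14, Thm. 2], which does not involve the disjunctive constraints and requires $k\ge m^2/4+m$. It leaves room for small segmentations to be useful in high dimension.

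In this paper we ask: *how many vertices are needed before the relaxation gives a nonzero bound on any data set at all?* The segmentation may be chosen with full knowledge of the data.

A related line of research concerns *certifiable anti-concentration* [9, 13]. Over the Euclidean sphere, polynomials whose degree is independent of $d$ certify that no hyperplane contains a large fraction of a Gaussian sample. We show that no such certificates exist over a polyhedral substitute for the sphere with subexponentially many vertices, whatever the data. The first nonzero bound has also been studied for spatial branch-and-bound, where Coniglio [5] obtains it much earlier by adding polyhedral norm constraints. That work compares particular formulations, whereas our bounds range over all segmentations.

**Contribution, Organization.** Section 2 states the relaxation and its strongest version with moments of degree $t$. Section 3 turns a nonzero value into a family of polynomials and shows that these limit the number of data hyperplanes met by segments and by certain random paths. Section 4 derives the lower bounds (Theorem 1). For $k\ge3$, the semidefinite program needs

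$$m\ \ge\ \frac12\left(\frac{k}{54\sqrt{\min\{d,\log k\}}}\right)^{d-1}, \tag{2}$$

and it needs exponentially many vertices already for $k=2$. Section 5 gives nearly matching constructions. In particular, $(1080k)^{d-1}$ vertices suffice for a constant-factor bound on Gaussian data.

Throughout, $k,d,t\ge2$ are integers, and $c,C$ denote positive absolute constants.

## 2 Hyperplane Clustering by Convex Programming

### 2.1 Problem, Convex Relaxation

Let $V\in\mathbb R^{d\times m}$ have columns $v_1,\dots,v_m$, and let $\Omega\in\{0,1\}^{m\times m}$ be symmetric with zero diagonal. With $\mathbf 1$ the all-ones vector, set

$$\Delta_\Omega=\{\lambda\in\mathbb R^m_+:\ \langle\lambda,\mathbf 1\rangle=1,\ \lambda^\top\Omega\lambda=0,\ \|\lambda\|_0\le d+1\},\qquad \mathcal P=V\Delta_\Omega .$$

Thus $\Delta_\Omega$ is a union of faces of the standard simplex. By Carathéodory's theorem, the sparsity constraint does not affect $\mathcal P$.

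We call $(V,\Omega)$ a *segmentation* if every line through the origin contains a nonzero point of $\mathcal P$, so that every hyperplane is available in (1). This forces $m\ge d$. Polytopes may overlap, share vertices or use separate copies of them.

Let $\mathcal M_\nu$ be the set of positive semidefinite, entrywise nonnegative $m\times m$ matrices with entry sum $\nu$ and trace at least $\nu/(d+1)$. The relaxation of [14] is

$$\begin{aligned}\mathrm{sdp}=\min\ &\sum_{i\in[n]} a_i^\top V\Lambda_iV^\top a_i\\ \text{s.t. }\ &\Lambda^*\in\mathcal M_k,\quad \Lambda_i\in\mathcal M_1,\quad \Lambda^*-\Lambda_i\in\mathcal M_{k-1},\quad \langle\Lambda^*,\Omega\rangle=0 .\end{aligned} \tag{3}$$

We prove lower bounds for stronger programs. Let $K_t$ be the convex hull of the evaluations at points of $\Delta_\Omega$, regarded as linear functionals on polynomials of degree at most $t$. Write $\ell_i(\lambda)=\langle a_i,V\lambda\rangle$ and define

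$$\mathrm{mom}_t=\min\sum_{i\in[n]}y_i(\ell_i^2)\quad\text{s.t.}\quad y^*\in kK_t,\quad y_i\in K_t,\quad y^*-y_i\in(k-1)K_t. \tag{4}$$

Since $\lambda\lambda^\top\in\mathcal M_1$ for $\lambda\in\Delta_\Omega$, we have

$$0\le\mathrm{sdp}\le\mathrm{mom}_2\le\mathrm{mom}_3\le\dots\le\mathrm{opt},$$

where $\mathrm{opt}$ is the value of (1). For $t=2$, program (4) keeps the complete positivity that (3) gives up. Level $s$ of the hierarchy (R3) in [15] relaxes (4) with $t=2s$.

### 2.2 Why Decoupling Does Not Settle the Question

Decoupling requires one $\Lambda^*$ that is compatible with *every* $\Lambda_i\in\mathcal M_1$. The value zero requires much less. It suffices that $y^*$ be compatible, for each $i$, with *some* probability measure on

$$H_i=\{\lambda\in\Delta_\Omega:\ \ell_i(\lambda)=0\}.$$

These sets are nonempty and have codimension at most one.

We call a relaxation *blind* if its value is zero for every finite data set. For each data vector, the $y^*$ that accommodate it at zero cost form a compact set. By the finite intersection property, a blind relaxation therefore has a single $y^*$ that is optimal for all data sets. Even noiseless data on $k$ hyperplanes then admit an optimal $y^*$ unrelated to those hyperplanes.

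## 3 Certificates for a Nonzero Bound

### 3.1 Problem Reformulation

A *certificate* for $a_1,\dots,a_n$ consists of polynomials $g_i$ of degree at most $t$ with

$$g_i\ge0\ \text{ on }\Delta_\Omega,\qquad g_i\ge1\ \text{ on }H_i,\qquad \frac1n\sum_{i\in[n]}g_i<\frac1k\ \text{ on }\Delta_\Omega. \tag{5}$$

We use Forster's theorem [7]: if $n\ge d$ vectors in $\mathbb R^d$ are such that any $d$ of them are linearly independent, then after an invertible linear map and normalization they satisfy

$$\|a_i\|=1,\qquad \frac1n\sum_{i\in[n]}a_ia_i^\top=\frac1dI. \tag{6}$$

**Lemma 1 (Certificates).** *A data set with a certificate has $\mathrm{mom}_t>0$. Conversely, if (4) is not blind, then after an invertible linear map is applied to $V$, some data set satisfying (6) has a certificate.*

*Proof.* In a solution of cost zero, $y_i$ is an average of evaluations on $H_i$. Hence $1\le y_i(g_i)\le y^*(g_i)$, and averaging over $i$ contradicts (5).

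Now suppose $\mathrm{mom}_t>0$. Let $K^i$ be the convex hull of the evaluations on $H_i$, and let $\mathcal C$ be the cone generated by $K_t$, which is closed. The compact convex set $\{(y,\dots,y):y\in kK_t\}$ misses the closed convex set $\prod_i(K^i+\mathcal C)$. Strict separation gives polynomials $f_i\ge0$ on $\Delta_\Omega$ with

$$k\max_{\Delta_\Omega}\sum_if_i<\sum_ip_i,\qquad p_i=\min_{H_i}f_i .$$

Discard the indices with $p_i=0$, and put $g_i=f_i/p_i$ and $\nu_i=p_i/\sum_lp_l$. This gives (5) with weights $\nu_i$ in place of $1/n$.

The last inequality is strict, so we may scale up slightly and assume $g_i>1$ on $H_i$. Then $\ell_i$ has no zero on the compact set $\{\lambda\in\Delta_\Omega:g_i(\lambda)\le1\}$, and this persists under small perturbations of $a_i$. For large $N$, replace $a_i$ by $\lceil N\nu_i\rceil$ generic nearby vectors, each with the polynomial $g_i$. We obtain (5) for data to which Forster's theorem applies. Applying the inverse transpose of its map to $V$ leaves the sets $H_i$ unchanged. □

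The transformed pair is again a segmentation with $m$ vertices.

### 3.2 Segments and Random Paths

Fix a certificate. We first recall the classical Fekete points. Given a $D$-dimensional space of continuous functions on a compact set, choose $z_1,\dots,z_D$ to maximize the absolute interpolation determinant. By Cramer's rule, the Lagrange basis is bounded by $1$ in absolute value. Every nonnegative $g$ in the space therefore satisfies

$$\max g\le g(z_1)+\dots+g(z_D). \tag{7}$$

On a segment we have $D\le t+1$, so (5) and (7) give the following.

**Lemma 2 (Segments).** *Every segment $\Gamma\subseteq\Delta_\Omega$ satisfies $\frac1n\sum_i\max_\Gamma g_i\le(t+1)/k$. In particular, it meets $H_i$ for at most $(t+1)n/k$ indices $i$.*

This says nothing when $k\le t+1$. To remove the factor $t+1$, we replace the segment by a path of the Wright–Fisher diffusion. On any simplex and from any starting point, this is a continuous martingale with generator

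$$L=\frac12\sum_{r,s}(\lambda_r\delta_{rs}-\lambda_r\lambda_s)\,\partial_r\partial_s ,$$

see [6, Thm. 8.2.8]. We need a bound on $L$ that does not depend on the dimension. The interpolation at reciprocals of integers in its proof follows Zhandry [16].

**Lemma 3 (Markov-Type Inequality).** *If $g$ has degree at most $t$ and $|g|\le1$ on a standard simplex, then $|Lg|\le40t^3$ there.*

*Proof.* Fix $\lambda$. Let $\bar\lambda_N$ be the mean of $N$ independent vertices of the simplex drawn with probabilities $\lambda$, and expand $g$ about $\lambda$. A centered moment of order $s$ of $\bar\lambda_N$ is a linear combination of terms $N^{-s}N(N-1)\cdots(N-b+1)$ with $b\le s/2$. Hence $\mathbb Eg(\bar\lambda_N)=p(1/N)$ for a polynomial $p$ of degree at most $t$. Only $s=2$ contributes to its linear term, so $p(0)=g(\lambda)$ and $p'(0)=Lg(\lambda)$.

The polynomial $\tilde p(w)=(p(w)-p(0))/w$ has degree less than $t$ and satisfies $|\tilde p(1/N)|\le2N$. For $i\in[t]$ put

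$$x_i=6t^3/i^2,\qquad N_i=\lceil x_i\rceil,\qquad \epsilon_i=t/x_i\le1/6 .$$

For $l\ne i$ we have $|x_i-x_l|=x_i|l^2-i^2|/l^2\ge1/\epsilon_i$. Thus $|N_i-N_l|\ge(1-\epsilon_i)|x_i-x_l|$, while $N_i\le(1+\epsilon_i)x_i$. Moreover,

$$\prod_{l\ne i}\frac{x_i}{|x_i-x_l|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le2e^{-i^2/(2t)},\qquad \Big(\frac{1+\epsilon_i}{1-\epsilon_i}\Big)^t\le e^{3t\epsilon_i}=e^{i^2/(2t)} .$$

Lagrange interpolation at the points $1/N_i$ now yields

$$|Lg(\lambda)|=|\tilde p(0)|\le\sum_i2N_i\prod_{l\ne i}\frac{N_i}{|N_i-N_l|}\le4\sum_ix_i\le4\pi^2t^3.\qquad\square$$

**Lemma 4 (Sparsification).** *Let $\lambda\in\Delta_\Omega$ and $0<\varepsilon<1$. There are a random point $u\in\Delta_\Omega$ with $\operatorname{supp}u\subseteq\operatorname{supp}\lambda$ and events $E_1,\dots,E_n$ with the following properties.*

*(a) With probability at least $1-\varepsilon$, we have $\|u\|_0\le120t^3/\varepsilon^2$.*

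*(b) Put $Z_i=1$ on $E_i$ and $Z_i=g_i(u)$ otherwise. Then $\frac1n\sum_i\mathbb EZ_i\le(1+\varepsilon)/k$.*

*(c) $E_i$ occurs whenever $\ell_i(u)\ell_i(\lambda)\le0$, and $\mathbb E\big[|\ell_i(u)|\,1_{E_i^c}\big]=|\ell_i(\lambda)|$.*

*Proof.* Run the diffusion $X_s$ from $\lambda$ in the face spanned by $\operatorname{supp}\lambda$ until time $\tau=\varepsilon/(40t^3)$, and put $u=X_\tau$. Let $T_i$ be the hitting time of $H_i$, and let $E_i=\{T_i\le\tau\}$. Then $\ell_i(X_{s\wedge T_i})$ is a bounded continuous martingale that does not change sign. This gives (c).

At any point of the face, $\frac1n\sum_i|Lg_i|=L\big(\frac1n\sum_i\pm g_i\big)$ for suitable constant signs. By (5) and Lemma 3, this is at most $40t^3/k$. Dynkin's formula gives

$$\mathbb EZ_i\le\mathbb Eg_i(X_{\tau\wedge T_i})\le g_i(\lambda)+\mathbb E\int_0^\tau|Lg_i(X_s)|\,ds ,$$

and averaging over $i$ proves (b).

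Part (a) reflects the known rapid loss of types in this diffusion (cf. [10]). For a direct proof, let $N(s)=(1-e^{-(\tau-s)/2})^{-1}$ for $0\le s<\tau$. Then $N>2$ and $N'=N(N-1)/2$. The function $\Phi(s,z)=\sum_r\big(1-(1-z_r)^{N(s)}\big)$ satisfies

$$(\partial_s+L)\Phi=N'\sum_r(1-z_r)^{N-1}\big(-(1-z_r)\log(1-z_r)-z_r\big)\le0 .$$

So $\Phi(s,X_s)$ is a supermartingale. As $s\to\tau$, each nonzero coordinate of $u$ contributes $1$ in the limit. By Fatou's lemma,

$$\mathbb E\|u\|_0\le\Phi(0,\lambda)\le N(0)\le1+2/\tau\le120t^3/\varepsilon,$$

and (a) follows. □

### 3.3 Extension to Affine Subspace Clustering

If one counts simplices instead of vertices, (7) already gives a bound for the general problem. In this subsection only, (4) has the costs $\|A_iV\lambda-b_i\|^2$, and $(V,\Omega)$ is arbitrary.

**Proposition 1.** *Suppose that $\mathcal P$ is the image of a union of $q$ faces of $\Delta_\Omega$, and that any $N\ge1$ of the systems $A_ix=b_i$, with repetitions allowed, have a common solution in $\mathcal P$. If $\mathrm{mom}_t>0$, then $q\binom{tN+d}{d}>k^N$.*

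*Proof.* The separation argument of Lemma 1 gives weights $\nu_i$ and polynomials $g_i$ for the sets $H_i=\{\lambda\in\Delta_\Omega:A_iV\lambda=b_i\}$. Draw $i_1,\dots,i_N$ independently from $\nu$. The product $g_{i_1}\cdots g_{i_N}$ is nonnegative on the $q$ faces and at least $1$ somewhere on them. It lies in a fixed function space of dimension at most $q\binom{tN+d}{d}$, and its mean at any fixed point is below $k^{-N}$. Take expectations in (7). □

This is a weighted form of the vertex count that bounds the size of cuttings from below [11]. For (3) on a segmentation, take $N=d-1$ and use $\binom{3d-2}{d}\le(27/4)^{d-1}$ to get $q>(4k/27)^{d-1}$. It does not answer our question, because few shared vertices can span exponentially many simplices, as in the cross polytope.

## 4 Analysis

By Section 3.2, a certificate forces every normal vector to split the data similarly to some vertex, or to some sparse combination of vertices. We now show that data satisfying (6) have too many different splits for this. Both lemmas below assume (6).

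**Lemma 5 (Covering).** *Let $0<\delta\le1$ and $w_1,\dots,w_M\in\mathbb R^d$. Suppose that for each $x\ne0$ there is an $r$ such that $\langle a_i,x\rangle\langle a_i,w_r\rangle\le0$ for at most $\delta n$ indices $i$. Then*

$$M^{1/(d-1)}\ge\frac1{18\,\delta\sqrt{\min\{d,\log(e/\delta)\}}}.$$

*Proof.* Consider the zonotope $\mathcal Z=\{\frac1n\sum_if_ia_i:f\in[-1,1]^n\}$ and its convex subset $\mathcal Z_\delta$ given by $\|f\|_1\le\delta n$. A boundary point of $\mathcal Z$ with outer normal $x$ has $f_i=\operatorname{sign}\langle a_i,x\rangle$ whenever $\langle a_i,x\rangle\neq0$. By hypothesis, it lies in one of the $M$ sets

$$\frac1n\sum_i\operatorname{sign}\langle a_i,w_r\rangle\,a_i+2\mathcal Z_\delta .$$

Let $\Pi$ be the orthogonal projection onto a subspace of dimension $p=d-1$. Since $\Pi\mathcal Z=\Pi(\partial\mathcal Z)$, we obtain

$$\operatorname{vol}(\Pi\mathcal Z)\le M\,2^p\operatorname{vol}(\Pi\mathcal Z_\delta). \tag{8}$$

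Every determinant of $p$ vectors $\Pi a_i$ has absolute value at most $1$. The volume formula for zonotopes and the Cauchy–Binet formula therefore give the following variant of an inequality of Ball [3]:

$$\operatorname{vol}(\Pi\mathcal Z)=\Big(\frac2n\Big)^p\sum_{|S|=p}|\det(\Pi a_i)_{i\in S}|\ge\Big(\frac2n\Big)^p\sum_{|S|=p}|\det(\Pi a_i)_{i\in S}|^2=\Big(\frac2d\Big)^p .$$

Let $G$ be a standard Gaussian vector in the range of $\Pi$, and put $\omega=\mathbb E\max_{z\in\mathcal Z_\delta}\langle z,G\rangle$. Clearly $\omega\le\delta\sqrt d$. Also, for $s=\sqrt{2\log(1/\delta)}$,

$$\omega\le\delta s+\frac1n\sum_i\mathbb E(|\langle a_i,G\rangle|-s)_+\le\delta s+e^{-s^2/2}\le\delta\sqrt{3\log(e/\delta)} .$$

Urysohn's inequality [12] says that $\Pi\mathcal Z_\delta$ has at most the volume of a ball of radius $\omega/\mathbb E\|G\|$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, and $\mathbb E\|G\|\ge\sqrt{2p/\pi}$. Hence $\operatorname{vol}(\Pi\mathcal Z_\delta)^{1/p}\le\pi\sqrt e\,\omega/p$. Insert both volume bounds into (8), and use $p\ge d/2$ and $2\pi\sqrt{3e}<18$. □

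Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. Call $x\ne0$ *$\varepsilon$-typical* for a family $\mathcal F$ of subsets of $[n]$ if

$$\big|\#\{i\in F:\langle a_i,x\rangle\in J\}-\gamma(J)|F|\big|\le\varepsilon n$$

for all $F\in\mathcal F$ and all intervals $J$.

**Lemma 6 (Typical Normals).** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ with the following property. If $\mathcal F$ is a union of $M$ families of VC dimension at most $h$, where $h\ge1$ and $h+\log M\le c_\varepsilon d$, then an $\varepsilon$-typical vector exists.*

*Proof.* By Haussler's theorem [8], each of the $M$ families has at most $e(h+1)(8e/\varepsilon)^h$ representatives such that every member differs from one of them in at most $\varepsilon n/4$ elements. Choose finitely many Lipschitz functions $\psi:\mathbb R\to[0,1]$, depending only on $\varepsilon$, such that the indicator of every interval lies between two of them whose Gaussian means differ by at most $\varepsilon/4$.

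By (6) and the Cauchy–Schwarz inequality, the map $x\mapsto\frac1n\sum_{i\in F}\psi(\langle a_i,x\rangle)$ has Lipschitz constant at most $\operatorname{Lip}(\psi)/\sqrt d$. For standard Gaussian $x$, its mean is $\frac{|F|}n\int\psi\,d\gamma$. By Gaussian concentration, it deviates from this mean by more than $\varepsilon/2$ with probability at most $2e^{-c'_\varepsilon d}$. For small $c_\varepsilon$, a union bound over all representatives and all $\psi$ leaves positive probability that no such deviation occurs. The three errors add up to $\varepsilon$. □

We can now prove the main result.

**Theorem 1 (Blindness Condition).** *Let $(V,\Omega)$ be a segmentation with $m$ vertices, and suppose that $\mathrm{mom}_t>0$ for at least one data set.*

*(i) If $\kappa=k/(t+1)\ge1$, then*
$$m\ge\frac12\left(\frac{\kappa}{18\sqrt{\min\{d,\log(e\kappa)\}}}\right)^{d-1}.$$

*(ii) If $k\ge3$, then $t^3\log m\ge cd$.*

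*(iii) If $k=2$, then $\log m\ge c_td$, where $c_t>0$ depends only on $t$.*

*Proof.* By Lemma 1 we may assume (5) and (6).

(i) Given $x\ne0$, choose $\lambda\in\Delta_\Omega$ such that $V\lambda$ is a nonzero multiple of $x$, and choose $r\in\operatorname{supp}\lambda$. If $\langle a_i,V\lambda\rangle\langle a_i,v_r\rangle\le0$, then the segment from $\lambda$ to the vertex $e_r$ meets $H_i$. By Lemma 2, the $2m$ vectors $\pm v_r$ satisfy the hypothesis of Lemma 5 with $\delta=1/\kappa$.

(ii) Put $\varepsilon=1/20$ and $j=\lceil120t^3/\varepsilon^2\rceil$. Call $u\in\Delta_\Omega$ *sparse* if $\|u\|_0\le j$. Let $\mathcal F$ consist of the sets $F_u=\{i:\ell_i(u)\ge0\}$ for sparse $u$ and their complements. Grouping by supports writes $\mathcal F$ as a union of at most $2m^j$ families of VC dimension at most $j$.

If the claim fails for a sufficiently small $c$, Lemma 6 provides an $\varepsilon$-typical $x$. Then $-x$ is also typical, and scaling $V$ by a positive number changes neither $\mathcal F$ nor the certificate. We may thus assume $x=V\lambda$ with $\lambda\in\Delta_\Omega$.

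Take $u$ from Lemma 4. Put $\xi_i=\ell_i(\lambda)$ for $i\in F_u$ and $\xi_i=-\ell_i(\lambda)$ otherwise. If $u$ is sparse, typicality gives $\xi_i\le0$ for at least $(\frac12-2\varepsilon)n$ indices. These have $Z_i=1$ by Lemma 4(c). Parts (a) and (b) then yield the contradiction

$$0.38=(1-\varepsilon)\big(\tfrac12-2\varepsilon\big)\le\frac{1+\varepsilon}k\le0.35 .$$

(iii) We have to improve on the fraction $\frac12$. Put

$$\eta=\frac1{100t^3},\qquad\zeta=\frac\eta{100},\qquad\varepsilon=\frac\zeta{1000},$$

and define $j$ and sparsity as before. Now let $\mathcal F$ consist of all Boolean combinations of $F_u$ and

$$D_{u,\theta}=\{i:\ g_i(u)\ge\tfrac12\ \text{ or }\ |\ell_i(u)|\ge\theta\},$$

for sparse $u$ and $\theta>0$. For a fixed support, these are Boolean combinations of four sets $\{i:f(i)\ge0\}$, where $f$ ranges over a vector space whose dimension is bounded in terms of $t$. Their VC dimension is therefore bounded in terms of $t$.

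If the claim fails for a sufficiently small $c_t$, we obtain $x,\lambda,u,\xi_i$ as in (ii). Write $D=D_{u,\eta}$ and suppose that $u$ is sparse. For $F\in\{[n],D,D^c\}$ and every interval $J$, typicality gives

$$\big|\#\{i\in F:\xi_i\in J\}-\gamma(J)|F|\big|\le2\varepsilon n. \tag{9}$$

We first show that $|D|\ge n/2$. If $i\notin D$ and $\xi_i\le-1$, then $\ell_i((1-s)u+s\lambda)$ vanishes for some $s\in[0,\eta]$. Up to that point, $g_i$ increases by more than $\frac12$. Markov's inequality $\max|p'|\le2t^2\max|p|$ for polynomials of degree at most $t$ on $[0,1]$ shows that $g_i$ reaches $1/(4t^2\eta)=25t$ on the segment $[u,\lambda]$. By Lemma 2, there are at most $(t+1)n/(50t)\le0.03n$ such indices. Since $\gamma((-\infty,-1])>0.15$, (9) gives $|D^c|\le n/2$.

By (9) again, at least $(\zeta/6-2\varepsilon)n$ indices in $D$ have $0<\xi_i\le\zeta$. Say that $i$ *escapes* if $|\ell_i(\lambda)|\le\zeta$, $|\ell_i(u)|\ge\eta$, and $E_i$ does not occur. Each of the indices just counted has $Z_i\ge\frac12$ or escapes. Let $Y$ be the number of escaping indices. Adding the indices with $\xi_i\le0$, we find that for sparse $u$,

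$$\frac1n\Big(\sum_iZ_i+Y\Big)\ge\frac12+\frac\zeta{12}-3\varepsilon .$$

By typicality, at most $\zeta n$ indices have $|\ell_i(\lambda)|\le\zeta$. By Lemma 4(c), each of them escapes with probability at most $\zeta/\eta=1/100$. Taking expectations gives

$$(1-\varepsilon)\Big(\frac12+\frac\zeta{12}-3\varepsilon\Big)\le\frac{1+\varepsilon}2+\frac\zeta{100},$$

which is false for $\varepsilon=\zeta/1000$. □

## 5 Examples

Two constructions show that Theorem 1 is nearly sharp. In both, the $a_i$ are independent standard Gaussian vectors, and the conclusions hold almost surely for all sufficiently large $n$.

**Refining the Segmentation.** Let $0<\rho\le1$. By volume comparison, the unit sphere has a $\rho/4$-net $\{c_s\}$ with at most $2d(1+8/\rho)^{d-1}$ points. Let $Q_s$ be the convex hull of a $\frac12$-net of the unit sphere of $c_s^\perp$ with at most $5^{d-1}$ points. It contains the ball of radius $\frac12$ in $c_s^\perp$.

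The *cap segmentation* has the cells $c_s+\rho Q_s$, and $\Omega$ forbids pairs of vertices from different cells. If a unit vector $x$ is within $\rho/4$ of $c_s$, then $x/\langle x,c_s\rangle$ lies in that cell. So every ray meets $\mathcal P$, and $m\le(180/\rho)^{d-1}$.

**Proposition 2.** *For $\rho=1/(6k)$, the cap segmentation has $m\le(1080k)^{d-1}$ and*

$$\frac n{144k^2}\le\mathrm{sdp}\le\mathrm{opt}\le\frac{6n}{k^2}.$$

*Proof.* Put $\alpha_{is}=\langle a_i,c_s\rangle$, and let $\Pi_s$ project onto $c_s^\perp$. Since $\alpha_{is}$ and $\Pi_sa_i$ are independent, the law of large numbers gives, for every $s$,

$$\frac1n\#\{i:|\alpha_{is}|<\rho\}\le\rho,\qquad\frac1n\sum_{i:\,|\alpha_{is}|\ge\rho}\frac{\Pi_sa_ia_i^\top\Pi_s}{\alpha_{is}^2}\preceq\frac1\rho I. \tag{10}$$

Indeed, the expectations are at most $\sqrt{2/\pi}$ times the right-hand sides.

An optimal solution of (3) is block diagonal, with blocks $\Lambda_{is}\preceq\Lambda^*_s$ and entry sums $\mu_{is}\le\mu_s^*$. Write the vertex matrix of cell $s$ as $V_s=c_s\mathbf 1^\top+Y_s$. The columns of $Y_s$ lie in $c_s^\perp$ and have norm $\rho$. Entrywise nonnegativity therefore gives $\operatorname{tr}(Y_s\Lambda_s^*Y_s^\top)\le\rho^2\mu_s^*$. From $\alpha_{is}\mathbf 1=V_s^\top a_i-Y_s^\top a_i$ we get

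$$\alpha_{is}^2\mu_{is}\le2a_i^\top V_s\Lambda_{is}V_s^\top a_i+2a_i^\top Y_s\Lambda_s^*Y_s^\top a_i .$$

Use this bound when $|\alpha_{is}|\ge\rho$, and $\mu_{is}\le\mu_s^*$ otherwise. By (10),

$$1=\frac1n\sum_{i,s}\mu_{is}\le k\rho+\frac{2\,\mathrm{sdp}}{\rho^2n}+2k\rho,$$

which is the lower bound. For the upper bound, take $k$ normals from $\mathcal P$ in a fixed plane, spaced by the angle $\pi/k$. The expected cost per point is at most $2(1+\rho^2)(\pi/(2k))^2<6/k^2$. □

**Corollary 1.** *Let $m^*(k,d)$ be the least number of vertices of a segmentation for which (3) is not blind. For all $k,d\ge2$,*

$$k^{cd}\le m^*(k,d)\le(1080k)^{d-1}.$$

*As $k\to\infty$, we have $m^*=\Theta(k^{d-1})$ for fixed $d$, and $m^*=k^{(1+o(1))(d-1)}$ uniformly in $d$.*

*Proof.* Theorem 1(i) with $t=2$ gives (2), which implies the lower bounds once $k$ exceeds an absolute constant. Parts (ii) and (iii) cover the remaining $k$. The upper bound is Proposition 2. □

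**Raising the Degree.** For $h\in[d]$, split the coordinates into $B=\lceil d/h\rceil$ groups of size at most $h$. In each group use the cap segmentation with $\rho=1$, or the cells $\{1\}$ and $\{-1\}$ if the group has size one. Let $\Omega$ forbid only pairs from different cells of the same group. This is a segmentation with $m\le180^hB$. For $h=1$ it is the boundary of the cross polytope.

We use the following published fact. For $0<\epsilon<\frac12$, there is a polynomial of degree $O(N^{2/3}\log(1/\epsilon))$ in the indicators $1[z_s=b]$ that approximates, within $\epsilon$ on all of $[B]^N$, the indicator that $z_1,\dots,z_N$ are distinct. It is the acceptance probability of Ambainis's element distinctness algorithm [2, Thm. 3] after error reduction, which is a polynomial of this degree by [1, 4].

**Proposition 3.** *This segmentation has $\mathrm{mom}_t>0$ for all $t\ge Ck^2B^{1/3}\log(2B)$.*

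*Proof.* For $\lambda\in\Delta_\Omega$, let $w_b$ be its total weight on group $b$, and put $\beta=\|w\|\in[B^{-1/2},1]$. Points of a cell have norm between $1$ and $2$, so $\beta\le\|V\lambda\|\le2\beta$. We construct a polynomial comparable to $1/\beta$.

Let $\pi_N(w)$ be the probability that $N$ independent draws from $w$ are distinct. Put $S=\sum_NN\pi_N$, summed over the powers of two with $1\le N\le\sqrt B$. Since $\pi_N\ge1-\binom N2\beta^2$, the largest such $N\le1/\beta$ shows that $S\ge1/(4\beta)$.

The number of equal pairs among $N$ draws has mean $\binom N2\beta^2$ and variance at most $\binom N2\beta^2+(N\beta)^3$. By Chebyshev's inequality, $\pi_{N_0}\le\frac12$ for some $N_0\le C/\beta$. Hence $\pi_N\le2^{-\lfloor N/N_0\rfloor}$, and monotonicity gives $S\le2\sum_{N\ge1}\pi_N\le4N_0$.

Take the expectation of the polynomial above, with $\epsilon=1/(16\sqrt B)$, under independent draws from $w$. The result is a polynomial in $w$ within $\epsilon$ of $\pi_N$. Substituting these into $S$ gives a polynomial $R(\lambda)$ of degree $O(B^{1/3}\log(2B))$ with $|R-S|\le\frac18$. Thus, for an absolute constant $\sigma$,

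$$\tfrac18\le R(\lambda)\|V\lambda\|\le\sigma\qquad\text{on }\Delta_\Omega .$$

We finish as in [9, 13]. By expansion in Hermite polynomials, the minimum of $\int p(\sigma z)^2d\gamma(z)$ over polynomials of degree at most $2s$ with $p(0)=1$ equals $\big(\sum_{l=0}^s\binom{2l}l4^{-l}\big)^{-1}=O(s^{-1/2})$. Choose $p$ of degree $O(k^2)$ for which it is below $1/(8\sigma k)$, and set

$$g_i(\lambda)=p\big(R(\lambda)\ell_i(\lambda)\big)^2 .$$

Then $g_i\ge0$, and $g_i=1$ on $H_i$. The argument of $p$ is a centered Gaussian with standard deviation in $[\frac18,\sigma]$, so its density is at most $8\sigma$ times that of $N(0,\sigma^2)$. Hence $\mathbb Eg_i<1/k$ on $\Delta_\Omega$. The law of large numbers, applied to the coefficients of $g_i$, gives (5), and Lemma 1 applies. □

For fixed $k$ and every $h$, this achieves $t^3\log m=O(d\log^4d)$. So Theorem 1(ii) is sharp up to logarithmic factors over the whole range from linear to exponential $m$. A certificate stays valid when the vertex $-e_1$ is deleted, so the case $h=1$ also settles the segmentation proposed in [14].

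**Corollary 2.** *For the cross polytope segmentation of [14] and $k\ge3$, the least $t$ for which (4) is not blind lies between $c(d/\log d)^{1/3}$ and $Ck^2d^{1/3}\log d$.*

## 6 Conclusion

For hyperplane clustering, the relaxation of [14] needs roughly $k^{d-1}$ vertices before it gives a nonzero bound on any data set. Adapting the segmentation to the data, sharing vertices and enforcing complete positivity do not change this. For fixed $k\ge3$, higher moments replace vertices at the rate $t^3\log m\approx d$.

Several points remain open. We do not know whether the factor $\sqrt{\min\{d,\log k\}}$ in (2) can be removed, nor the correct dependence on $t$ for $k=2$. The constants in Theorem 1(ii) and (iii) are small, so these parts are asymptotic. Proposition 3 is proved for the exact program (4), and its semidefinite approximations may need a higher degree. Finally, our bounds do not cover the hierarchy (R2) of [15], which adds the assumption that each cell holds at most one normal.

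## References

1. Aaronson, S., Shi, Y.: Quantum lower bounds for the collision and the element distinctness problems. J. ACM 51(4), 595–605 (2004)
2. Ambainis, A.: Quantum walk algorithm for element distinctness. SIAM J. Comput. 37(1), 210–239 (2007). Numbering as in arXiv:quant-ph/0311001
3. Ball, K.: Shadows of convex bodies. Trans. Amer. Math. Soc. 327(2), 891–901 (1991)
4. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. J. ACM 48(4), 778–797 (2001)
5. Coniglio, S.: Solving the 2-norm k-hyperplane clustering problem via multi-norm formulations. In: ICLR (2026)
6. Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)
7. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65(4), 612–625 (2002)
8. Haussler, D.: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69(2), 217–232 (1995)
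9. Karmalkar, S., Klivans, A.R., Kothari, P.K.: List-decodable linear regression. In: NeurIPS (2019). arXiv:1905.05679
10. Kingman, J.F.C.: The coalescent. Stochastic Process. Appl. 13(3), 235–248 (1982)
11. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
12. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
13. Raghavendra, P., Yau, M.: List decodable learning via sum of squares. In: SODA (2020). arXiv:1905.04660
14. Silvestri, F., Reinelt, G., Schnörr, C.: A convex relaxation approach to the affine subspace clustering problem. In: GCPR (2015)
15. Silvestri, F., Reinelt, G., Schnörr, C.: Symmetry-free SDP relaxations for affine subspace clustering. arXiv:1607.07387 (2016)
16. Zhandry, M.: How to construct quantum random functions. In: FOCS, pp. 679–687 (2012)
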